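# Prescribed Performance Distance-Based Formation Control from Every Feasible Initial Configuration on Strongly Connected Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the initial configurations from which distance-based formation control with prescribed performance is possible for single-integrator agents under unknown bounded disturbances. The agents measure exact relative positions, in constant but unaligned local frames, over a strongly connected directed graph. They have memory and a common clock, but no communication channel. The specification, known at design time together with the graph, may be any open time-varying constraint on the shape and may require convergence to a target. We construct one protocol that meets it with bounded inputs whenever some Lipschitz path from the initial configuration does. This condition is necessary even for a centralized controller, and it involves neither rigidity nor closeness to the target. If the disturbance bound $D$ is below a freely chosen design level, the inputs exceed $2D$ plus the relative speed required by the task by an arbitrarily small amount. The constant 2 is optimal on every graph with a cut vertex. On compact sets of initial configurations whose paths have positive clearance, a version with finitely many switches handles small Lipschitz measurement errors and uncertain higher-order agents, with practical convergence.

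## 1 Introduction

In distance-based formation control, agents acquire a shape using relative positions measured in their own coordinate frames [2]. The classical gradient laws stabilize infinitesimally rigid targets locally [3]. Away from the target, they can remain collinear or settle at a wrong shape with the right edge lengths.

Prescribed performance control [4] and funnel control [5] keep an error between bounds chosen by the designer, despite disturbances of unknown size. Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia [1, Theorem 1] brought this guarantee to distance-based formations, together with connectivity maintenance and collision avoidance between neighbors. They assume undirected sensing, a minimally and infinitesimally rigid target, and sufficiently small initial errors and performance bounds. They name directed interactions and higher-order nonlinear agents as open directions.

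Later work relaxes some of these assumptions. Schaa et al. [6] treat unknown higher-order agents, with additional tracking objectives, on undirected trees and on minimally and infinitesimally rigid graphs. Bipolar coordinates give almost global prescribed performance for planar triangulated leader–follower graphs [7]. Rigidity can be dropped when neighbors exchange data, either by estimating orientations [8] or, in the plane, by exchanging one scalar per edge direction [9,10]. The law of [10] also enforces range limits between neighbors. Coupled time-varying constraints for a single plant are studied in [11]. None of these works determines when given performance bounds can be met by agents that have neither a common orientation nor a communication channel.

We answer this question for strongly connected sensing graphs. The contributions are the following.

- **Exact solvability condition (Theorem 1).** With exact measurements, a single protocol succeeds from every initial configuration from which any bounded input could succeed. The rigidity, smallness and undirectedness assumptions of [1] are all removed. Constraints may involve agents that do not sense each other, and convergence to the correct shape can be exact under persistent disturbances.
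- **Sharp actuator threshold (Theorem 2).** On graphs with a cut vertex, a shape with distinct points can be acquired under the speed limit $U$ and a known disturbance bound $D>0$ if and only if $U>2D$.
- **Robust version (Theorem 3).** On compact sets of initial configurations whose paths have positive clearance, the constraints can be met by uncertain strict-feedback agents with small Lipschitz measurement errors.

The price is a more elaborate controller than the static law of [1]. It uses memory, a common clock, frames that are constant in time, and offline knowledge of the graph and the specification. One agent selects a stored path for the group. We make no claim that these paths can be computed efficiently.

Several ingredients are known. Robots can exchange information through their movements [12,13,14]. Funnels whose width tends to zero give exact tracking with bounded inputs [15,16]. Planned paths have been combined with funnel tracking in [17], and our inner loops follow [18]. The difficulty here is that a disturbance of unknown size can imitate any movement used as a signal. We overcome it by letting the receiver drift freely while all other agents follow it through funnels that close at the reading instant. The displacement seen by the receiver is then independent of the disturbance, and the formation stays together during the exchange.

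Sections 2 and 3 contain the preliminaries and the problem. Section 4 gives the protocol and the main results, and Section 5 the robust extension. Section 6 works out an explicit global example, and Section 7 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$, and $\mathrm{Lip}$ denotes the least Lipschitz constant. For a configuration $q=\mathrm{col}(q_i)\in\mathbb R^{mn}$ we write $\tilde q_{ij}=q_i-q_j$, $|q|=\max_i\|q_i\|$, and $Oq=\mathrm{col}(Oq_i)$ for $O\in\mathrm O(m)$. Distances to sets refer to $|\cdot|$. The set of configurations congruent to $q^*$ is $\mathrm{Iso}(q^*)$. The relative speed of a path $p(t)$ of configurations is $L(p)=\max_{i,j}\mathrm{Lip}\,\tilde p_{ij}$.

## 2 Preliminaries

### 2.1 Basic Concepts on Graphs

The sensing graph $\mathcal G=(\mathcal V,\mathcal A)$ is directed, with $\mathcal V=\{1,\dots,n\}$. An arc $(i,j)$ means that $i$ senses $j$. The graph is strongly connected if there is a directed path from every vertex to every other. Connected undirected graphs are a special case. A cut vertex is a vertex whose removal disconnects the underlying undirected graph.

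If $\mathcal G$ is strongly connected, we fix for every $r\in\mathcal V$ a spanning tree $\mathcal T_r$ with root $r$, in which each $i\ne r$ senses its parent $\pi(i)$. The depth of $i$ is $\nu_i\le n-1$. The tree to which $\pi$ and $\nu_i$ refer will be clear from the context.

### 2.2 A Technical Lemma

For a gain $k>0$, let
$$\kappa(s)=\frac{ks}{1-\|s\|},\qquad s\in\mathbb R^m,\ \|s\|<1 .$$
Set $\kappa=0$ elsewhere; this value is never used along solutions. The map $\kappa$ commutes with orthogonal matrices. Its Jacobian is symmetric, with eigenvalues $k/(1-\|s\|)$ and $k/(1-\|s\|)^2$. Hence $\kappa$ is $16k$-Lipschitz on $\|s\|\le3/4$. The following is the standard funnel estimate.

**Lemma 1.** *Let $s$ be locally absolutely continuous on $[t_0,t_1)$, with $\|s\|<1$ and*
$$\rho(t)\dot s=-G(t)\kappa(s)+w(t)\quad\text{a.e.}$$
*Assume $\rho>0$, $\|w\|\le W$, and $x^TGx\ge g\|x\|^2$ for all $x$, where $g>0$. Then $\|\kappa(s(t))\|\le\max\{\|\kappa(s(t_0))\|,W/g\}$. In particular, $s$ stays in a compact subset of the open unit ball.*

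*Proof.* We have $\frac\rho2\frac{d}{dt}\|s\|^2\le\|s\|\,(W-g\|\kappa(s)\|)$. So $\|s\|$ decreases on every interval on which $\|\kappa(s)\|>W/g$. The claim follows because $\|\kappa(s)\|$ is an increasing function of $\|s\|$ that diverges at 1. ∎

## 3 Problem Statement

Consider $n\ge2$ agents in $\mathbb R^m$, $m\ge2$, with
$$\dot q_i=u_i+\delta_i,\qquad\|\delta_i\|\le D. \tag{1}$$
The bound $D$ is finite but unknown. The disturbance may be any measurable function of time. More generally, we allow $\delta_i=\delta_i(t,u)$, measurable in $t$ and uniformly Lipschitz in $u=\mathrm{col}(u_i)$.

Agent $i$ has an unknown constant frame $Q_i\in\mathrm O(m)$. It measures $y_{ij}=Q_i^T\tilde q_{ij}$ for each $(i,j)\in\mathcal A$ and chooses $v_i$, which produces $u_i=Q_iv_i$. A *protocol* assigns to each agent a causal map from its continuous measurement signals to measurable signals $v_i$. Solutions are locally absolutely continuous and satisfy (1) almost everywhere.

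***Specification.*** A specification consists of a relatively open set $\mathcal S\subset[0,\infty)\times\mathbb R^{mn}$ and a nonempty set $\mathcal M\subset\mathbb R^{mn}$. Both must be invariant under applying one isometry of $\mathbb R^m$ to all agents.

For example, let $q^*$ be a target, $d_{ij}=\|\tilde q^*_{ij}\|$ and $e_{ij}=\|\tilde q_{ij}\|-d_{ij}$. Performance, collision avoidance and connectivity maintenance are expressed by
$$-\underline e_{ij}(t)<e_{ij}<\overline e_{ij}(t),\qquad\|\tilde q_{ij}\|>r_{sij},\qquad\|\tilde q_{ij}\|<r_{cij}, \tag{2}$$
with continuous bounds. Each condition may be imposed on any set of pairs. Taking $\mathcal M=\mathrm{Iso}(q^*)$ asks for convergence to the correct shape, and $\mathcal M=\mathbb R^{mn}$ imposes no terminal condition.

***Control Objective.*** Using bounded inputs, achieve
$$(t,q(t))\in\mathcal S\ \text{ for all }t\ge0,\qquad\mathrm{dist}(q(t),\mathcal M)\to0 . \tag{3}$$

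**Definition 1.** A path $p:[0,\infty)\to\mathbb R^{mn}$ is *admissible* if it is Lipschitz and satisfies (3). The *feasible set* $\Omega$ is the set of initial points of admissible paths. For $q\in\Omega$, the *required speed* $L^*(q)$ is the infimum of $L(p)$ over admissible paths starting at $q$.

Both $\Omega$ and $L^*$ are invariant under isometries. They depend only on the specification.

## 4 Controller Design and Stability Analysis

Let $\mathcal G$ be strongly connected. Fix design constants $\varepsilon>0$ and $\bar D\ge0$. We do not assume $D\le\bar D$.

### 4.1 Tracking on a Spanning Tree

Consider an interval $[t_0,t_1)$ with $t_1\le\infty$, a tree $\mathcal T_r$, a positive Lipschitz width $\rho(t)$, and $\theta\in(0,1/4]$. Each agent $i\ne r$ has a Lipschitz reference $\chi_i$ with $\chi_i(t_0)=y_{i\pi(i)}(t_0)$. The tracking law is
$$v_r=0,\qquad v_i=-\kappa\!\left(\frac{y_{i\pi(i)}-\chi_i}{\rho_i}\right),\qquad\rho_i=\theta^{\,n-\nu_i}\rho . \tag{4}$$
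Each funnel is thus wider than those of the agent's ancestors. Define the commanded configuration $P$ by $P_r=0$ and $P_i=P_{\pi(i)}+Q_i\chi_i$, and put
$$B=2D+L(P)+\mathrm{Lip}\,\rho .$$

**Lemma 2.** *System (1), (4) has a unique solution on $[t_0,t_1)$, and:*

*(a) $\|\tilde q_{ir}-P_i\|<\rho$ and $\|u_i\|\le(n-1)B$ for all $i$;*

*(b) if $(n-1)B\le k$, then $\|u_i\|\le B+32k\theta$ for all $i$.*

*Proof.* Let $s_i=(\tilde q_{i\pi(i)}-\tilde P_{i\pi(i)})/\rho_i$. Then $s_i(t_0)=0$ and $u_i=-\kappa(s_i)$. The vector field is locally Lipschitz in $q$ where all $\|s_i\|<1$, so there is a unique maximal solution in this region. Along it,
$$\rho_i\dot s_i=-\kappa(s_i)-u_{\pi(i)}+\big[\delta_i-\delta_{\pi(i)}-\dot P_i+\dot P_{\pi(i)}-\dot\rho_is_i\big]. \tag{5}$$
The bracket has norm at most $B$. Lemma 1 and induction on the depth give $\|u_i\|\le\nu_iB$. Hence $\dot q$ is bounded and each $s_i$ stays in a compact subset of the unit ball, so the solution exists on $[t_0,t_1)$.

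Summing along the path to the root gives
$$\xi_i:=\frac{\tilde q_{ir}-P_i}{\rho_i}=\sum_{l=0}^{\nu_i-1}\theta^l s_{\pi^l(i)} .$$
Therefore $\|\tilde q_{ir}-P_i\|\le\theta\rho/(1-\theta)<\rho$, which proves (a).

If $(n-1)B\le k$, then all $\|s_i\|\le1/2$. Consequently $\|\xi_i-s_i\|\le\theta$ and $\|\xi_i\|\le3/4$, so $\|\kappa(\xi_i)-\kappa(s_i)\|\le16k\theta$. Since $u_r=0$,
$$\rho_i\dot\xi_i=-\kappa(\xi_i)+\big[\kappa(\xi_i)-\kappa(s_i)+\delta_i-\delta_r-\dot P_i-\dot\rho_i\xi_i\big].$$
Lemma 1 gives $\|\kappa(\xi_i)\|\le B+16k\theta$, and (b) follows. ∎

For a number $\Lambda\ge0$, the *gains for speed $\Lambda$* are
$$k=(n-1)(2\bar D+\Lambda+\varepsilon),\qquad\theta=\frac{\varepsilon}{128k}.$$
If these gains are used and $L(P)+\mathrm{Lip}\,\rho\le\Lambda+\varepsilon/2$, Lemma 2 yields
$$\begin{aligned}\|u_i\|&\le(n-1)(2D+\Lambda+\varepsilon/2)&&\text{for every }D,\\ \|u_i\|&\le2D+\Lambda+3\varepsilon/4&&\text{if }D\le\bar D .\end{aligned} \tag{6}$$

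### 4.2 Exact Signaling under Disturbances

Suppose that $r$ senses $j$ and that $j$ holds a vector $a\in\mathbb R^m$. A *transmission* from $j$ to $r$ starts at a time $t_0$ and consists of two slots of length $\tau$. In both slots the agents apply (4) on $\mathcal T_r$, with the gains for speed 0. In the slot starting at $t'$, they use $\rho(t)=\tau(t'+\tau-t)$ and
$$\chi_j(t)=y_{j\pi(j)}(t')\pm\tau(t-t')a,\qquad\chi_i(t)=y_{i\pi(i)}(t')\quad(i\ne j,r).$$
The sign is $+$ in the first slot and $-$ in the second. The receiver reads
$$\hat a=\tau^{-2}\big(y_{rj}(t_0)-y_{rj}(t_0+\tau)\big).$$

**Lemma 3.** *For every bounded disturbance, $\hat a=Q_r^TQ_ja$. During the transmission, every relative position stays within $\tau^2(\|a\|+2)$ of its value at $t_0$, and it returns to that value at $t_0+2\tau$. In both slots, $L(P)+\mathrm{Lip}\,\rho\le\tau(\|a\|+1)$.*

*Proof.* In a slot, $P_i(t)=\tilde q_{ir}(t')\pm\tau(t-t')Q_ja$ if $i$ is $j$ or a descendant of $j$. Otherwise $P_i(t)=\tilde q_{ir}(t')$. This gives the last claim.

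By Lemma 2(a), $\dot q$ is bounded, so $q$ extends continuously to the end of the slot. There $\rho=0$, and hence $\tilde q_{ir}=P_i$ for all $i$. The first slot therefore changes $\tilde q_{jr}$ by exactly $\tau^2Q_ja$, and the second slot undoes all changes. Finally, each commanded relative position moves by at most $\tau^2\|a\|$, and the actual one differs from it by at most $2\rho\le2\tau^2$. ∎

The receiver thus obtains the sender's physical vector in its own frame, even when the commanded speed $\tau\|a\|$ is far below $D$. By strong connectivity, successive transmissions along a fixed path relay a vector $a$ from any agent $j$ to any agent $i$, which receives $Q_i^TQ_ja$.

### 4.3 Selection of Paths and Performance Bounds

Let $\mathcal Z=\{z\in\mathbb R^{mn}:z_1=0\}$. Subtracting $p_1(t)$ from every component of an admissible path preserves admissibility and $L(p)$. It therefore suffices to consider admissible paths in $\mathcal Z$. To each such $p$ we attach the following data.

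Since $\mathcal S$ is open, there is $c\in(0,\min\{1,\varepsilon\}]$ such that
$$t\le c,\ \ |q-p(0)|\le c\quad\Longrightarrow\quad(t,q)\in\mathcal S. \tag{7}$$
Set
$$h=\frac{c}{8(1+L(p))},\qquad b=\frac{ch}{16},\qquad A=2(|p(0)|+1),$$
and choose $T\in\{2^{-\mu}:\mu=1,2,\dots\}$ with
$$T\,(L(p)+A+2)\le b. \tag{8}$$
Note that $T\le b\le h\le c/8$.

Finally, choose a positive function $\varrho\le c/4$, with $\mathrm{Lip}\,\varrho\le\varepsilon/4$ and $\varrho(t)\to0$, such that
$$|q-p(t)|\le\varrho(t)\quad\Longrightarrow\quad(t,q)\in\mathcal S. \tag{9}$$
Such a function exists. By compactness, (9) holds on $[l,l+1]$ with some constant radius $\gamma_l>0$. Take decreasing positive values $\varrho(l)\le\min\{\gamma_l,2^{-l}c/4\}$ for $l=0,1,\dots$ and interpolate linearly.

**Lemma 4.** *There is a countable family of admissible paths $p^1,p^2,\dots$ in $\mathcal Z$, with data $b_\alpha,T_\alpha,\dots$, such that every $z\in\Omega\cap\mathcal Z$ has an index $\alpha$ with*
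$$|z-p^\alpha(0)|<b_\alpha,\qquad L(p^\alpha)<L^*(z)+\varepsilon/4. \tag{10}$$

*Proof.* For each rational $\ell>0$, consider the open balls $|z-p(0)|<b$ of all admissible paths in $\mathcal Z$ with $L(p)<\ell$. By the Lindelöf property, countably many of them have the same union. Collect the corresponding paths over all $\ell$.

Given $z$, choose a rational $\ell\in(L^*(z),L^*(z)+\varepsilon/4)$. Some admissible path with $L(p)<\ell$ starts at $z$, so $z$ lies in one of the balls selected for $\ell$. ∎

Let $\alpha(z)$ be the least index satisfying (10).

### 4.4 Main Result

A *round* is the following fixed sequence of $N\le(m+2)(n-1)^2$ transmissions with equal slot lengths. Parents refer to $\mathcal T_1$.

> **Algorithm 1 (one round).**
> 1. Each agent $i\ne1$ stores $y_{i\pi(i)}$ at the start of the round. These vectors are relayed to agent 1.
> 2. Agent 1 sums the received vectors along $\mathcal T_1$ to obtain $z\in\mathcal Z$, and sets $\alpha=\alpha(z)$.
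> 3. The vectors $\mathbf e_1,\dots,\mathbf e_m$ and $\mathbf e_1/\alpha$ are relayed from agent 1 to every other agent. If $z\notin\Omega$, the last vector is replaced by 0, meaning "no index".
> 4. Agent $i$ takes the first $m$ received vectors as the columns of a matrix $C_i$. It reads $\alpha$ from the norm of the last one.

The time available for signaling depends on the initial configuration, which no agent knows. We therefore schedule one round on each interval $[2^{-\mu-1},2^{-\mu})$, $\mu\ge1$. An agent leaves this schedule at the end of the earliest round whose end time equals $T_\alpha$ for the index $\alpha$ that it obtained in that round. If there is no earliest such round, it completes the schedule and then applies $v_i=0$. This rule is causal.

After leaving, the agent uses $p=p^\alpha$ and its data. On $[T,\infty)$ it applies (4) on $\mathcal T_1$, with the gains for speed $L(p)$, the width $\rho=\varrho$, and
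$$\chi_i(t)=C_i\tilde p_{i\pi(i)}(t)+\lambda(t)\big[y_{i\pi(i)}(T)-C_i\tilde p_{i\pi(i)}(T)\big], \tag{11}$$
where $\lambda(t)=\max\{0,1-(t-T)/h\}$. Each agent uses only the clock, offline data and its own measurements.

**Theorem 1.** *Consider the agents (1), a strongly connected sensing graph, and any specification $(\mathcal S,\mathcal M)$.*

*(i) If some bounded input achieves (3) under some bounded disturbance, then $q(0)\in\Omega$.*

*(ii) Conversely, let $q(0)\in\Omega$. For all frames and every disturbance with any finite bound $D$, the above protocol produces a unique solution on $[0,\infty)$. It satisfies (3), and*
$$\|u_i(t)\|\le(n-1)\big(2D+L^*(q(0))+\varepsilon\big).$$

*(iii) If moreover $D\le\bar D$, then*
$$\|u_i(t)\|\le2D+L^*(q(0))+\varepsilon .$$

*Proof.* In (i) the trajectory itself is an admissible path.

For (ii) and (iii), put $\zeta(t)=\mathrm{col}(Q_1^T\tilde q_{i1}(t))$ and $z=\zeta(0)\in\Omega\cap\mathcal Z$. Since $\zeta(t)$ is congruent to $q(t)$, it suffices to prove (3) for $\zeta$. Let $p=p^{\alpha(z)}$, with data $c,h,b,A,T,\varrho$. We proceed in three phases: we identify the solution on $[0,T]$, construct and estimate it there, and then treat $[T,\infty)$.

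*Phase I.* Consider any solution. Each agent leaves the schedule at a positive time or never, so all agents take part in all sufficiently early rounds. Every slot starts with zero tracking error, whatever happened before, and so Lemma 3 applies to these rounds. Each of them returns $\zeta$ to its value at the start of the round. By continuity at $t=0$, this common value is $z$.

In each such round, agent 1 receives the vectors $\tilde z_{i\pi(i)}$ and recovers $z$. Every other agent obtains $C_i=Q_i^TQ_1$ and $\alpha(z)$. By induction over the finitely many remaining rounds before $T$, the same holds in those rounds, and all agents leave exactly at $T$.

The relative positions obey a self-contained system, because $u$ depends only on them and $\delta$ depends only on $(t,u)$. By Lemma 2, they are uniquely determined in each round. Hence $u$, $\delta$ and $q$ are uniquely determined on $[0,T]$.

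*Phase II.* To construct this solution, solve for $\zeta$ separately in each round contained in $(0,T]$, starting from $z$. All transmitted vectors have norm at most $\max\{1,2|z|\}\le A$, and $\tau\le T\le1$. Lemma 3 and (8) give
$$|\zeta(t)-z|\le\tau^2(A+2)\le b,\qquad L(P)+\mathrm{Lip}\,\rho\le b\le\varepsilon/2. \tag{12}$$
Thus (6) holds with $\Lambda=0$, uniformly over the rounds. The pieces join to a Lipschitz function on $(0,T]$ that equals $z$ at the end of every round, and so tends to $z$ as $t\to0$. Therefore $q(t)=q(0)+\int_0^t(u+\delta)$ has these relative positions and is a solution.

On $[0,T]$ we have $t\le c$ and $|\zeta(t)-p(0)|\le2b\le c$. By (7), $(t,\zeta(t))\in\mathcal S$.

*Phase III.* Since $\zeta(T)=z$ and $C_i=Q_i^TQ_1$, the references (11) command $P=Q_1\hat p$, where
$$\hat p(t)=p(t)+\lambda(t)\,(z-p(T)). \tag{13}$$
By (8) and (10), $|z-p(T)|\le2b$. Hence
$$L(P)\le L(p)+4b/h\le L(p)+\varepsilon/4 .$$
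Lemma 2 gives a unique solution on $[T,\infty)$ with $|\zeta-\hat p|<\varrho$, and (6) holds with $\Lambda=L(p)<L^*(z)+\varepsilon/4$. Together with Phase II, this proves both input bounds.

For $t\in[T,T+h]$ we have $t\le2h\le c$ and
$$|\zeta(t)-p(0)|\le c/4+2b+2hL(p)\le3c/4, \tag{14}$$
so (7) applies. For $t\ge T+h$ we have $\hat p=p$, so (9) applies. For these $t$ we also have $\mathrm{dist}(\zeta(t),\mathcal M)\le\varrho(t)+\mathrm{dist}(p(t),\mathcal M)$, which tends to zero. ∎

**Remark 1.** By (i), for given performance bounds, $\Omega$ contains every initial configuration covered by [1, Theorem 1], where we take $\mathcal M=\mathbb R^{mn}$. No controller with bounded inputs succeeds on a larger set, even if it is centralized and knows the disturbance in advance.

**Remark 2.** Strong connectivity cannot be dropped. Suppose that every agent senses another one but $\mathcal G$ is not strongly connected. Then some proper subset $W\subset\mathcal V$, containing two agents $i,j$, senses nobody outside $W$. Take $l\notin W$. Let $\mathcal S$ require that $\|\tilde q_{il}\|-1$ never vanish and that $\|\tilde q_{ij}\|-1$ have the same sign for $t\ge1$, and let $\mathcal M=\mathbb R^{mn}$. Two feasible initial configurations that differ only in $q_l$ can then demand incompatible motions of $W$. No protocol under which the self-contained group $W$ has a unique motion serves both.

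### 4.5 Sharpness of the Input Bound

By Lemma 1, an agent that knew its position and destination in a global frame could converge under any speed limit $U>D$. Under local sensing, the factor 2 in Theorem 1(iii) is unavoidable.

We say that a protocol *acquires* $q^*$ from $q(0)$ if, for all frames and all disturbances of Section 3 bounded by $D$, a solution on $[0,\infty)$ exists and every such solution approaches $\mathrm{Iso}(q^*)$.

**Theorem 2.** *Let $\mathcal G$ be strongly connected, let $D>0$, and let $q^*$ have distinct points. Consider protocols whose values satisfy $\|v_i\|\le U$.*

*(i) If $U>2D$, some such protocol acquires $q^*$ from every initial configuration.*

*(ii) If $U\le2D$ and $\mathcal G$ has a cut vertex, no such protocol acquires $q^*$ from all points of a nonempty open set.*

*Proof.* (i) Take $\mathcal S=[0,\infty)\times\mathbb R^{mn}$ and $\mathcal M=\mathrm{Iso}(q^*)$. Slowly traversed segments show that $\Omega=\mathbb R^{mn}$ and $L^*=0$. Apply Theorem 1 with $\bar D=D$ and $\varepsilon=U-2D$, and project the inputs onto the ball of radius $U$.

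The projection is inactive along the solution of Theorem 1, and it preserves local Lipschitz continuity in each slot. Along any solution the measurements are bounded near $t=0$. So by Lemma 3 and (6), the projection is inactive in all sufficiently early rounds, and the uniqueness argument of Phase I applies.

(ii) Suppose that a protocol acquires $q^*$ from a nonempty open set. Let $\beta$ be a cut vertex and let $\Pi$ be the projection onto the ball of radius $2D$. Choose
$$\delta_\beta=-\Pi(u_\beta)/2,\qquad\delta_l=\Pi(u_\beta)/2\quad(l\ne\beta).$$
Let $q$ be a solution starting in the open set, and put $z_l=\tilde q_{l\beta}$. Since $U\le2D$,
$$\dot q_\beta=u_\beta/2,\qquad\dot z_l=u_l\quad(l\ne\beta). \tag{15}$$
Thus the input of $\beta$ has no effect on relative positions.

Let $W$ be a component of the underlying graph with $\beta$ removed, and let $O\in\mathrm{SO}(m)$. For $l\in W$, replace $z_l$ by $Oz_l$ and $Q_l$ by $OQ_l$. Every agent other than $\beta$ keeps the same measurement signal, so the equations for $z_l$ in (15) still hold. Agent $\beta$ responds to its new measurements with some input $u'_\beta$, and we set $q'_\beta(t)=q_\beta(0)+\frac12\int_0^tu'_\beta$. This defines a solution for the new frames. It starts in the open set when $O$ is close to the identity.

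Pick $i\in W$ and $j\notin W\cup\{\beta\}$. Both solutions approach $\mathrm{Iso}(q^*)$, so $z_i^Tz_j$ and $(Oz_i)^Tz_j$ have the same limit. Along some sequence of times tending to infinity, $z_i\to a$ and $z_j\to a'$ with $a,a'\ne0$. Hence $(Oa)^Ta'$ is constant for $O$ near the identity. However, rotating by an angle $\psi$ in a plane containing $a$ and $a'$ gives the value $\|a\|\|a'\|\cos(\psi-\psi_0)$ for some $\psi_0$. This is not locally constant, a contradiction. ∎

**Remark 3.** Along each solution in (ii), the disturbance is an ordinary bounded function of time. Its dependence on $u$ serves only to guarantee that the first solution exists. Making different messages indistinguishable to the receiver is the idea behind symmetrizability in adversarial channel coding [19].

## 5 Extension to Uncertain Agents and Measurement Errors

The protocol of Theorem 1 needs exact measurements. Its widths vanish, and its switching instants accumulate at $t=0$. We now remove these features on compact sets of initial configurations, for the more general agents
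$$\dot q_i=Q_ix_{i,1}+\delta_i(t),\qquad\dot x_{i,l}=f_{i,l}+G_{i,l}\,x_{i,l+1},\quad l=1,\dots,o_i. \tag{16}$$
Here $x_{i,l}\in\mathbb R^m$, $o_i\ge0$, and $x_{i,o_i+1}$ is the input.

The unknown functions $f_{i,l}$ and $G_{i,l}$ depend on $(t,q_i,x_{i,1},\dots,x_{i,l})$. They are measurable in $t$ and locally Lipschitz in the state, uniformly in $t$. On bounded sets of states and uniformly in $t$, they are bounded and $G_{i,l}+G_{i,l}^T$ is uniformly positive definite. Agent $i$ measures $x_{i,1},\dots,x_{i,o_i}$ and
$$y_{ij}=Q_i^T\tilde q_{ij}+\eta_{ij}(t),$$
where the errors $\eta_{ij}$ are Lipschitz with unknown constants.

An admissible path has *positive clearance* if (9) holds with a constant $\gamma>0$ in place of $\varrho$. For (2) with $\mathcal M=\mathrm{Iso}(q^*)$, this is automatic when the performance bounds have positive limits, as in [1], and $q^*$ satisfies the collision and connectivity inequalities.

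**Theorem 3.** *Let $\mathcal G$ be strongly connected, $\mathcal M=\mathrm{Iso}(q^*)$ and $\varepsilon>0$. Let $K$ be a compact set, each point of which starts an admissible path with positive clearance. Then there exist $\omega>0$ and a protocol with $2N$ switching instants and piecewise constant positive widths, both independent of $D$, $f_{i,l}$ and $G_{i,l}$, with the following property.*

*For all $q(0)\in K$, all $x_{i,l}(0)$, all frames, all bounded disturbances and all Lipschitz errors with $\|\eta_{ij}\|\le\omega$, there is a unique solution on $[0,\infty)$. It satisfies*
$$(t,q(t))\in\mathcal S\ \text{ for all }t\ge0,\qquad\limsup_{t\to\infty}\mathrm{dist}(q(t),\mathcal M)\le\varepsilon .$$
*The inputs are bounded on bounded intervals. They are bounded on $[0,\infty)$ if the boundedness and definiteness assumptions hold uniformly in $q_i$.*

*Proof.* *Phase I (design).* The set $Z=\{O\,\mathrm{col}(\tilde q_{i1}):q\in K,\ O\in\mathrm O(m)\}$ is compact. Choose finitely many admissible paths $p^\alpha$ in $\mathcal Z$, with clearances $\gamma_\alpha>0$, such that the balls $|z-p^\alpha(0)|<b_\alpha/3$ cover $Z$. These paths are bounded, since they lie in $\mathcal Z$ and approach $\mathrm{Iso}(q^*)$.

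Put $T=\min_\alpha T_\alpha$. Run a single round on $[0,T]$, with $\tau=T/(2N)$, and then apply (11). Agent 1 uses its estimate $\hat z$ to select the least $\alpha$ with $|\hat z-p^\alpha(0)|<2b_\alpha/3$, taking $\alpha=1$ if there is none. The other agents decode by rounding the received norm to the nearest of the finitely many values $1/\alpha$.

On every interval use $\rho\equiv\omega$, $k=1$ and $\theta=1/4$. Let $v_{i,0}$ be the value of (4), and define recursively
$$v_{i,l}=-\kappa(s_{i,l}),\qquad s_{i,l}=\frac{x_{i,l}-v_{i,l-1}}{\rho_{i,l}},\qquad\rho_{i,l}=1+2\|x_{i,l}(t_0)-v_{i,l-1}(t_0)\|,$$
where $t_0$ is the start of the current interval. The input is $v_{i,o_i}$.

*Phase II (existence).* On one interval, consider the maximal solution along which all $s_i=Q_i(y_{i\pi(i)}-\chi_i)/\rho_i$ and all $s_{i,l}$ lie in the open unit ball. Equation (5) holds with $Q_{\pi(i)}v_{\pi(i),0}$ in place of $u_{\pi(i)}$, and with additional terms from $\dot\eta_{i\pi(i)}$ and from the differences $x_{j,1}-v_{j,0}$, $j\in\{i,\pi(i)\}$. These terms are bounded. As in Lemma 2, all $v_{i,0}$ are bounded, and so is $\dot q$. Since the widths are constant, $\dot s_i$ is bounded too, and $v_{i,0}$ is Lipschitz.

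Restrict attention to a bounded part of the maximal interval, so that $q$ is bounded. Suppose that $v_{i,0},\dots,v_{i,l-1}$ are bounded and Lipschitz. Then $x_{i,1},\dots,x_{i,l}$ are bounded, and
$$\rho_{i,l}\dot s_{i,l}=-G_{i,l}\kappa(s_{i,l})+\big[f_{i,l}+G_{i,l}(x_{i,l+1}-v_{i,l})-\dot v_{i,l-1}\big].$$
The bracket is bounded, because $\|x_{i,l+1}-v_{i,l}\|$ is less than $\rho_{i,l+1}$ for $l<o_i$ and is zero for $l=o_i$. By Lemma 1, $v_{i,l}$ is bounded. Then $\dot s_{i,l}$ is bounded and $v_{i,l}$ is Lipschitz.

By induction, the state is bounded and Lipschitz, and all normalized errors stay in compact subsets of the unit ball. So the solution extends over the whole interval, and successively over all $2N+1$ intervals. If the assumptions are uniform in $q_i$, the same estimates hold on all of $[T,\infty)$.

*Phase III (accuracy).* Define $\zeta$ and $z$ as in the proof of Theorem 1. Write $\mathcal O(\omega)$ for quantities bounded by $\omega$ times a constant that depends only on $n$, $m$, $\tau$ and the chosen paths.

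By Phase II, $\|y_{i\pi(i)}-\chi_i\|<\omega$ throughout. In a slot, the increment of each tree vector $\tilde q_{i\pi(i)}$ therefore differs from its commanded increment by at most $3\omega$. Summing along the tree, a transmission delivers $Q_r^TQ_ja$ with error at most $(3n+2)\omega/\tau^2$, and its net effect on relative positions is $\mathcal O(\omega)$. As there are $N$ transmissions,
$$\hat z=z+\mathcal O(\omega),\qquad C_i=Q_i^TQ_1+\mathcal O(\omega),\qquad\zeta(T)=z+\mathcal O(\omega).$$

For small $\omega$, agent 1 thus selects an index with $|z-p^\alpha(0)|<b_\alpha$, and all agents decode it correctly. As in (12), $|\zeta-z|\le b_\alpha+\mathcal O(\omega)$ on $[0,T]$. Since $p^\alpha$ is bounded, (11) gives $|\zeta-\hat p|=\mathcal O(\omega)$ uniformly on $[T,\infty)$, with $\hat p$ as in (13).

Reduce $\omega$ until these last two error terms are below $\min_\alpha\min\{c_\alpha/4,\gamma_\alpha,\varepsilon\}$. Then (7) and the estimate (14) give $(t,\zeta(t))\in\mathcal S$ on $[0,T+h_\alpha]$. Afterwards $|\zeta-p^\alpha|\le\min\{\gamma_\alpha,\varepsilon\}$, which gives the remaining claims. ∎

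## 6 An Explicit Global Example

Feasibility can often be checked directly. Let $m\in\{2,3\}$, $\sigma=n^{-2/(m-1)}$, $r_s\ge0$ and $r_c>0$. Call $q$ *well spaced* if $\|\tilde q_{ij}\|>r_s/\sigma$ for all $i\ne j$ and $\|\tilde q_{ij}\|<r_c$ for all $(i,j)\in\mathcal A$.

**Corollary 1.** *Let $\mathcal G$ be strongly connected, let $q^*$ be well spaced, and let $a>0$. There is one protocol for (1) such that, for every well-spaced $q(0)$, all frames and every bounded disturbance, the inputs are bounded, $q(t)$ approaches $\mathrm{Iso}(q^*)$, and for all $t\ge0$*
$$\begin{aligned}&\|\tilde q_{ij}(t)\|>r_s&&\text{for all }i\ne j,\\ &-(r_c+d_{ij})e^{-at}<e_{ij}(t)<(r_c-d_{ij})e^{-at}&&\text{for all }(i,j)\in\mathcal A.\end{aligned}$$

*Proof.* Let $d^0_{ij}=\|\tilde q_{ij}(0)\|$, and let $w_{ij}$ and $w^*_{ij}$ be the unit directions of $\tilde q_{ij}(0)$ and $\tilde q^*_{ij}$. For a uniformly random rotation $O$, the probability that $\|w_{ij}+Ow^*_{ij}\|<2\sigma$ is $\frac2\pi\arcsin\sigma$ if $m=2$ and $\sigma^2$ if $m=3$. In both cases it is at most $n^{-2}$. Since there are fewer than $n^2$ pairs, some $O$ avoids all these events.

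Put $\phi=e^{-at}$ and $p=\phi\,q(0)+(1-\phi)Oq^*$. Projecting $\tilde p_{ij}$ onto the direction of $w_{ij}+Ow^*_{ij}$ gives
$$\|\tilde p_{ij}\|\ge\sigma\big(\phi d^0_{ij}+(1-\phi)d_{ij}\big)>r_s .$$
The triangle inequality gives
$$-\phi(d^0_{ij}+d_{ij})\le\|\tilde p_{ij}\|-d_{ij}\le\phi(d^0_{ij}-d_{ij}).$$
Since $d^0_{ij}<r_c$ on arcs, $p$ is admissible for the stated constraints, and Theorem 1 applies. ∎

For point agents ($r_s=0$), this covers every collision-free initial configuration whose sensing links are within range. It includes collinear configurations and flipped copies of the target. Under the disturbance-free law of [1], the former stay collinear and the latter are equilibria.

## 7 Conclusion

For single-integrator agents with memory, a common clock, constant local frames and exact measurements over a strongly connected graph, a prescribed performance formation task is solvable exactly when an admissible path exists. Unknown bounded disturbances and the lack of communication or of a common orientation do not shrink this set. On graphs with a cut vertex, shape acquisition requires a speed limit above twice the disturbance bound, and any such limit suffices. On compact sets with positive clearance, the design extends to uncertain higher-order agents with small measurement errors. Range-only sensing, drifting frames, and the exact actuator threshold on graphs without a cut vertex are left for future work.

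## References

[1] F. Mehdifar, C. P. Bechlioulis, F. Hashemzadeh, M. Baradarannia, Prescribed performance distance-based formation control of multi-agent systems (extended version), arXiv:1911.07266, 2019.

[2] K.-K. Oh, M.-C. Park, H.-S. Ahn, A survey of multi-agent formation control, Automatica 53 (2015).

[3] L. Krick, M. E. Broucke, B. A. Francis, Stabilisation of infinitesimally rigid formations of multi-robot networks, Int. J. Control 82 (2009).

[4] C. P. Bechlioulis, G. A. Rovithakis, Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance, IEEE Trans. Autom. Control 53 (2008).

[5] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002).

[6] J. Schaa, M. Charitidou, D. V. Dimarogonas, T. Berger, Distance-based formation control with prescribed performance for higher-order multi-agent systems, arXiv:2608.12896, 2026.

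[7] F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, D. V. Dimarogonas, 2-D directed formation control based on bipolar coordinates, IEEE Trans. Autom. Control 68 (2023).

[8] B.-H. Lee, H.-S. Ahn, Distributed formation control via global orientation estimation, Automatica 73 (2016).

[9] J. Zhao, Y. Wu, H. García de Marina, Almost-global planar formation control on any connected graph without a common orientation, arXiv:2611.27595, 2026.

[10] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, H. García de Marina, Planar formation control on trees is convex in lifted coordinates, arXiv:2612.21932, 2026.

[11] F. Mehdifar, L. Lindemann, C. P. Bechlioulis, D. V. Dimarogonas, Control of nonlinear systems under multiple time-varying output constraints: a single funnel approach, Proc. IEEE CDC, 2023.

[12] I. Suzuki, M. Yamashita, Distributed anonymous mobile robots: formation of geometric patterns, SIAM J. Comput. 28 (1999).

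[13] Y. Dieudonné, S. Dolev, F. Petit, M. Segal, Deaf, dumb, and chatting asynchronous robots, Proc. OPODIS, 2009.

[14] J. Baillieul, Communication by means of controlled dynamical system motions, AMS meeting abstract 1044-93-195.

[15] J. G. Lee, S. Trenn, Asymptotic tracking via funnel control, Proc. IEEE CDC, 2019.

[16] L. Lanza, Exact output tracking in prescribed finite time via funnel control, Automatica (2024).

[17] C. K. Verginis, D. V. Dimarogonas, L. E. Kavraki, KDF: kinodynamic motion planning via geometric sampling-based algorithms and funnel control, IEEE Trans. Robot. 39 (2023).

[18] C. P. Bechlioulis, G. A. Rovithakis, A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems, Automatica 50 (2014).

[19] I. Csiszár, P. Narayan, The capacity of the arbitrarily varying channel revisited: positivity, constraints, IEEE Trans. Inf. Theory 34 (1988).
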